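# Unequal variances and the winner's curse: minimax regret of Tweedie's formula after selection

Claude

*Autonomous unpublished manuscript*

**Summary.** Tweedie's formula is used to remove selection bias, yet its guarantees concern the average unit. We determine how well it can be learned for the units with the $k$ largest of $n$ normal observations. The prior on the means is arbitrary. The standard deviations are known, independent of the means, and drawn from a fixed distribution supported in a compact subset of $(0,\infty)$. With equal variances, the minimax regret for the largest observation has order $\log n$. Suppose instead that the variances are unequal, and that the standard deviation falls within $d$ of its upper endpoint with probability of order $d^\alpha$. Then the minimax regret per selected unit has the exact order
$$1+k^{-1}(\log n)^{1/2-\alpha}(\log\log n)^{\alpha}.$$
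The regret for the winner is therefore bounded if and only if $\alpha>1/2$, which includes uniformly distributed standard deviations. A kernel estimator with no tuning parameters attains this rate for all $k$ and $\alpha$. Rules that pool only units of nearly equal variance keep the order $\log n$. The NEST estimator with a polynomially shrinking bandwidth does no better.

**Keywords:** empirical Bayes, heteroscedasticity, kernel smoothing, minimax lower bound, selection bias, Tweedie's formula

## 1. Introduction

Consider a study that measures $n$ effects and reports the few that look largest. These estimates are biased upward, because favorable noise helped to select them. A posterior mean under the true prior needs no adjustment for selection (Dawid, 1994), and Efron (2011) proposed learning it through Tweedie's formula. The selected observations, however, lie at the edge of the sample, where the marginal density in that formula is hardest to estimate.

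Fu, James and Sun (hereafter FJS) took up this motivation in the heteroscedastic model
$$X_i\mid\mu_i,\sigma_i\overset{ind}{\sim}N(\mu_i,\sigma_i^2),\qquad \mu_i\overset{iid}{\sim}G,\qquad \sigma_i\overset{iid}{\sim}G_\sigma, \tag{1.1}$$
where the $\sigma_i$ are observed and independent of the $\mu_i$. Their estimator, NEST, smooths over both $x$ and $\sigma$. Their main theorem compares its risk, averaged over all units, with that of the oracle who knows $G$. We ask how far such a guarantee can be extended to the selected units.

Rates for the average regret are now well understood. Jiang and Zhang (2009) analyzed nonparametric maximum likelihood, and Jiang (2020) and Soloff et al. (2025) extended the analysis to unequal variances. With equal variances, the minimax rate is $n^{-1}(\log n/\log\log n)^2$ for priors on a fixed interval (Polyanskiy and Wu, 2021; Chen and Wu, 2026) and $n^{-1}(\log n)^2$ for sub-Gaussian priors (Liu, 2026). These results do not answer our question. Passing from the average to the winner costs a factor $n$, which leaves a bound weaker than the $O(\log n)$ achieved by making no correction.

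Selected means have a literature of their own, including Sackrowitz and Samuel-Cahn (1986), Hwang (1993), Greenshtein et al. (2008) and Simon and Simon (2013). Andrews et al. (2024) and Hoff and Tokdar (2025) study confidence intervals. Closest to our criterion is Efron (2011), who approximates the regret at a given value of $x$ for parametric density fits. We know of no earlier minimax rate for the regret on selected units in model (1.1).

We find that heteroscedasticity makes the problem easier. A unit that wins through a large error tends to have nearly the largest variance. Most other units are then more precise than the winner, and they reveal the far tail of its marginal density. The resulting orders, over all priors, are as follows.

| Distribution of $\sigma_i$ | Minimax regret for the winner |
|---|---|
| A single value | $\log n$ |
| Nondegenerate, with an atom at its maximum | $\sqrt{\log n}$ |
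| Edge exponent $0<\alpha\le1/2$ | $(\log n)^{1/2-\alpha}(\log\log n)^\alpha$ |
| Edge exponent $\alpha>1/2$, or any bounded density | $1$ |

Section 2 defines the criterion and the estimator. Section 3 states the main theorems and outlines their proofs. Section 4 gives lower bounds for NEST and for grouping methods. Section 5 contains the proofs.

## 2. Tweedie's Formula and Variance Matching

### 2.1. The oracle and the regret on selected units

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, with $\phi=\phi_1$, and put $f_\sigma(x)=\int\phi_\sigma(x-\mu)\,dG(\mu)$. Tweedie's formula (Robbins, 1956) gives the posterior mean as
$$\delta_i^\pi=X_i-\ell(X_i,\sigma_i),\qquad \ell(x,\sigma)=-\sigma^2f_\sigma'(x)/f_\sigma(x).$$
Let $S_k$ index the $k$ largest $X_i$, and let $I$ index the largest. Since $S_k$ is a function of the data, the excess risk of a rule $\boldsymbol\delta$ per selected unit is
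$$R_k(\boldsymbol\delta,G):=\frac1k\,\mathbb E\sum_{i\in S_k}\{(\delta_i-\mu_i)^2-(\delta_i^\pi-\mu_i)^2\}=\frac1k\,\mathbb E\sum_{i\in S_k}(\delta_i-\delta_i^\pi)^2 .$$
No moments of $G$ are needed, because $X_i-\mu_i$ is square integrable. The criterion of FJS is the case $k=n$.

### 2.2. A variance-matched kernel estimator

If $\sigma_j<\sigma$ and $h^2=\sigma^2-\sigma_j^2$, then $\phi_h*f_{\sigma_j}=f_\sigma$. So $\phi_h(x-X_j)$ is unbiased for $f_\sigma(x)$ at every $x$, however extreme. We let this identity choose the bandwidths. Define
$$K_{ij}=\exp\left\{-\frac{(X_i-X_j)^2}{2(\sigma_i^2-\sigma_j^2)}\right\}\quad\text{if }\sigma_j<\sigma_i,\qquad K_{ij}=0\quad\text{otherwise},$$
and
$$\hat\delta_i=X_i-\frac{\sum_j(X_i-X_j)K_{ij}}{1+\sum_j(1-\sigma_j^2/\sigma_i^2)K_{ij}}. \tag{2.1}$$
The $1$ in the denominator turns off the correction for an observation that the other units cannot explain. The rule uses no knowledge of $G$, $G_\sigma$ or $k$.

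**Remark 1.** Raising the noise level by convolution in order to learn a denoiser is an established idea (Moran et al., 2020; Daras et al., 2024). So is regularizing the denominator of Tweedie's formula (Zhang, 1997; Wibisono et al., 2024). Delaigle and Meister (2008) exploit precise observations in heteroscedastic deconvolution. Our contribution is the analysis after selection. Variance matching relies on the independence of $\mu_i$ and $\sigma_i$ in (1.1).

## 3. Asymptotic Properties on the Selected Units

### 3.1. Asymptotic setup

Throughout, $G_\sigma$ is fixed, and its support has minimum $\sigma_l>0$ and maximum $\sigma_u<\infty$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $G_\sigma$. Put $H(d)=G_\sigma([\sigma_u-d,\sigma_u])$.

**Assumption 1.** *The variances are unequal: $\sigma_l<\sigma_u$.*

**Assumption 2.** *For some edge exponent $\alpha\ge0$, $H(d)\asymp d^\alpha$ on $0<d\le\sigma_u$.*

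An atom at $\sigma_u$ gives $\alpha=0$, and a uniform distribution gives $\alpha=1$. Write
$$R^*_{n,k}=\inf_{\boldsymbol\delta}\sup_GR_k(\boldsymbol\delta,G),\qquad \psi_n=(\log n)^{1/2-\alpha}(\log\log n)^\alpha .$$
The supremum is over all probability distributions on $\mathbb R$. Rules in the infimum may depend on $k$ and $G_\sigma$.

### 3.2. The minimax rate

**Theorem 1.** *Under Assumptions 1 and 2, for all $n\ge5$ and $1\le k\le n$,*
$$R^*_{n,k}\asymp\sup_GR_k(\hat{\boldsymbol\delta},G)\asymp1+\psi_n/k .$$
*For $k=1$ and large $n$, the same holds with priors restricted to $[0,4\sigma_u\sqrt{2\log n}]$.*

The restricted priors satisfy the growth condition of FJS, that $|\mu_i|=o(n^\epsilon)$ for every $\epsilon>0$. The next theorem covers other variance distributions and gives conditions under which the regret vanishes.

**Theorem 2.** *Suppose Assumption 1 holds and $n\ge5$.*

*(i) We have $\sup_GR_k(\hat{\boldsymbol\delta},G)\lesssim1+\sqrt{\log n}/k$. If $G_\sigma$ has a bounded density, then $\sup_GR_k(\hat{\boldsymbol\delta},G)\asymp R^*_{n,k}\asymp1$.*

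*(ii) Let $G_\sigma$ have a bounded density, or satisfy Assumption 2 with $\alpha>1/2$. Fix a prior $G$ whose support is bounded above, or for which $G((x+1,\infty))/G((x,\infty))\to0$ as $x\to\infty$. Then $R_k(\hat{\boldsymbol\delta},G)\to0$ for each fixed $k$.*

*(iii) If $G_\sigma$ has no atom at $\sigma_l$ and $C_n=o(n)$, then $R_n(\hat{\boldsymbol\delta},G)\to0$ uniformly over priors on $[-C_n,C_n]$.*

Part (ii) covers every prior and variance distribution in the simulations of FJS. Part (iii) shows that, without an atom at $\sigma_l$, the rule is also asymptotically optimal in their sense.

We now outline the proofs. The problem is scale equivariant, so we take $\sigma_u=1$ in the rest of this section and in Section 5. Define
$$N(x)=n\mathbb P(X_1>x),\qquad\rho(x,\sigma)=nf_\sigma(x),$$
$$Q=n\int\{1+(x-\mu)^2\}\phi_\sigma(x-\mu)\,dG(\mu),\qquad\tilde\rho=n\int\frac{\phi_\sigma(x-\mu)}{(1+|x-\mu|)^5}\,dG(\mu).$$
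Then $\tilde\rho\le\rho$, and $\rho(1+\ell^2)\le Q$ by Jensen's inequality. Given $(X_1,\sigma_1)=(x,\sigma)$, put $a_j=(1-\sigma_j^2/\sigma^2)K_{1j}$, $\lambda=(n-1)\mathbb Ea_2$ and $\lambda_2=(n-1)\mathbb Ea_2^2$. The first step is a pointwise bound that accounts for selection.

**Proposition 1.** *For every $G$, $n\ge5$ and $1\le k\le n$,*
$$\mathbb E\big[(\hat\delta_1-\delta_1^\pi)^2\mathbb 1\{1\in S_k\}\mid X_1=x,\sigma_1=\sigma\big]\lesssim e^{-cN(x)/k}\,\frac{\lambda+\ell^2(1+\lambda_2)}{(1+\lambda)^2}.$$
*Moreover, $\lambda_2\lesssim\tilde\rho$ and $\lambda_2\le\lambda=(n-1)\kappa(\sigma)f_\sigma(x)$, where $\kappa(\sigma)=\sqrt{2\pi}\,\sigma^{-2}\,\mathbb E(\sigma^2-\sigma_2^2)_+^{3/2}$.*

Let $\sigma_0=(1+\sigma_l)/2$. Under Assumption 1, $\lambda\asymp\rho$ for $\sigma\ge\sigma_0$. For all $\sigma$, the fraction above is at most $1+\ell^2$. Hence
$$kR_k(\hat{\boldsymbol\delta},G)\lesssim\iint e^{-cN(x)/k}\,\Gamma\,dx\,dG_\sigma,\qquad
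\Gamma=\begin{cases}Q,&\sigma<\sigma_0,\\[2pt] \min(1,\rho)+\dfrac{Q(1+\tilde\rho)}{(1+\rho)^2},&\sigma\ge\sigma_0.\end{cases} \tag{3.1}$$
The main step is a deterministic bound on $T(x_0)=\iint_{x>x_0}\Gamma\,dx\,dG_\sigma$.

**Proposition 2.** *Suppose Assumption 1 holds and $n\ge5$. For every $G$ and $x_0$, with $s=N(x_0)$:*

*(a) $T(x_0)\lesssim1+s+\sqrt{\log n}$.*

*(b) Under Assumption 2, $T(x_0)\lesssim1+s+\psi_n$.*

*(c) If $G_\sigma$ is as in Theorem 2(ii), then $T(x_0)\lesssim1+s$. Moreover, there are $\epsilon_J\to0$, depending only on $G_\sigma$, such that for every integer $J\ge1$,*
$$T(x_0)\lesssim\nu_J+\epsilon_J(1+s),\qquad\nu_J:=nG((x_0-2^J,\infty)).$$

The last step is the lower bound. Write $z=\sqrt{2\log n}$.

**Proposition 3.** *For every $G_\sigma$, $R^*_{n,k}\ge\sigma_l^2$. For large $n$, also $R^*_{n,k}\gtrsim k^{-1}zH(z^{-2}\log z)$. For $k=1$ and large $n$, both bounds hold up to constants over priors on $[0,4z]$.*

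Informally, the second bound arises as follows. When all means are zero, no rule can exclude an additional atom of mass $1/n$ at $z$. That atom changes the posterior mean by order $z$ if the winner has $X_I\approx\sigma_Iz$ and $1-\sigma_I\le z^{-2}\log z$. This event has probability of order $z^{-1}H(z^{-2}\log z)$, and it costs order $z^2$.

## 4. Comparison with NEST and Grouping Methods

Call a rule *local* if each $\delta_i$ depends only on the variances and on those $X_j$ with $|\sigma_j-\sigma_i|\le\sigma_u/\log n$. An example is separate estimation within variance groups, as in Weinstein et al. (2018), when the groups are this narrow. With equal variances, every rule is local.

**Theorem 3.** *Suppose Assumption 2 holds, with or without Assumption 1, and let $n$ be large.*

*(i) Every local rule satisfies $\sup_GR_1(\boldsymbol\delta,G)\gtrsim\log n$. With equal variances, $R^*_{n,1}\asymp\log n$.*

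*(ii) The oracle itself satisfies $\sup_G\mathbb E(\delta_I^\pi-\mu_I)^2\gtrsim\log n$.*

By part (ii), the winner's mean can remain uncertain on the scale $\sqrt{\log n}$. For $\alpha>1/2$, rule (2.1) still finds its posterior mean to constant accuracy.

NEST substitutes into Tweedie's formula the density estimate proportional to $\sum_j\phi_{h_\sigma}(\sigma-\sigma_j)\phi_{h_x\sigma_j}(x-X_j)$. With a polynomially shrinking bandwidth, as in Theorem 2 of FJS, it can leave the winner essentially uncorrected.

**Proposition 4.** *Let $G$ be the point mass at zero, let $h_x=O(n^{-\eta})$ for some $\eta>0$, and let $h_\sigma>0$ be arbitrary. Then the NEST estimate of $\mu_I$ is $X_I+o_p(1)$, and its regret $R_1$ is at least $\{2\sigma_u^2-o(1)\}\log n$.*

## 5. Proofs

Let $Z$ be an independent standard normal variable, and let $\Delta_a$ be the point mass at $a$.

### 5.1. Two estimates under Assumption 2

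For $A,u>0$, integration over level sets gives
$$\int\min\{1,Ae^{-u(1-\sigma)}\}\,dG_\sigma\le\int_0^{\min(1,A)}H\Big(\frac{\log(A/v)}u\Big)dv\lesssim u^{-\alpha}\min(1,A)(1+\log_+A)^\alpha. \tag{5.1}$$
Take $A=1$ and compare with the lower bound $e^{-1}H(1/u)$. This gives $\int e^{-u(1-\sigma)}dG_\sigma\asymp u^{-\alpha}$ for $u$ bounded away from zero. Since $\sigma^{-2}-1\asymp1-\sigma$, Mills' ratio then yields
$$\mathbb P(\sigma_1Z>w)\asymp w^{-1-2\alpha}\phi(w),\qquad w\ge1. \tag{5.2}$$

### 5.2. Proof of Proposition 1

Condition on $(X_1,\sigma_1)=(x,\sigma)$. Put $m=n-1$, $u_j=x-X_j$, $h_j^2=(\sigma^2-\sigma_j^2)_+$ and $K_j=K_{1j}$. The convolution identity and its derivative in $x$ give
$$\mathbb E(K_j\mid\sigma_j)=\sqrt{2\pi}\,h_jf_\sigma(x),\qquad\mathbb E(u_jK_j\mid\sigma_j)=-\sqrt{2\pi}\,h_j^3f'_\sigma(x).$$
These prove the formula for $\lambda$, and show that $Y_j=u_jK_j-\ell a_j$ has mean zero. Since $0\le a_j\le1$, we have $\lambda_2\le\lambda$. Since $u_j^2K_j^2\le h_j^2K_j\le a_j$,
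$$m\mathbb EY_2^2\le2\lambda+2\ell^2\lambda_2. \tag{5.3}$$

Next, $\mathbb E(K_j^2\mid\sigma_j)=\sqrt\pi\,h_jf_\tau(x)$ with $\tau^2=\sigma^2-h_j^2/2\ge\sigma^2/2$. For all $v$,
$$\phi_\tau(v)\le\sqrt2\,\phi_\sigma(v)e^{-h_j^2v^2/4},\qquad h_j^5e^{-h_j^2v^2/4}\lesssim(1+|v|)^{-5}.$$
Hence $\lambda_2\lesssim\tilde\rho$.

With $D=\sum_{j\ge2}a_j$, the error is
$$\hat\delta_1-\delta_1^\pi=\frac{\ell-\sum_{j\ge2}Y_j}{1+D}.$$
We have $(1+D)^{-2}=\int_0^\infty re^{-r(1+D)}dr$ and $\mathbb 1\{1\in S_k\}\le\exp(1-k^{-1}\sum_{j\ge2}\mathbb 1\{X_j>x\})$. The expectation to be bounded is therefore at most
$$e\int_0^\infty re^{-r}\,\mathbb E\Big[\Big(\ell-\sum_jY_j\Big)^2\prod_j\omega_j\Big]dr,\qquad\omega_j=\exp\big(-ra_j-k^{-1}\mathbb 1\{X_j>x\}\big). \tag{5.4}$$

Put $q=\mathbb E\omega_2$ and $\theta=m(1-q)$. Because $Y_2$ is centered and $0\le\omega_2\le1$,
$$(\mathbb EY_2\omega_2)^2=\{\mathbb EY_2(1-\omega_2)\}^2\le(1-q)\mathbb EY_2^2 .$$
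Expanding the square and using $m\ge4$,
$$\mathbb E\Big[\Big(\sum_jY_j\Big)^2\prod_j\omega_j\Big]\le m\mathbb EY_2^2\,(1+\theta)q^{m-2}\lesssim m\mathbb EY_2^2\,e^{-\theta/4}.$$
Also $\mathbb E\prod_j\omega_j\le e^{-\theta}$.

Now $1-\omega_2$ is at least $(1-e^{-r})a_2$ and at least $\mathbb 1\{X_2>x\}/(2k)$. Thus $\theta\gtrsim\min(r,1)\lambda+N(x)/k$. Finally, $\int_0^\infty re^{-r-c\min(r,1)\lambda}dr\lesssim(1+\lambda)^{-2}$. Substituting these bounds and (5.3) in (5.4) proves the proposition. ∎

### 5.3. Proof of Proposition 2

Translate so that $x_0=0$, and fix an integer $J\ge1$. Note that $\nu_1\le s/\mathbb P(\sigma_1Z>2)\lesssim s$. Put $L=\log(2+s)$.

#### 5.3.1. Reducing the domain

We have $\Gamma\le2Q$ everywhere. The part of $Q$ coming from $\mu>-2^J$ has total integral at most $2\nu_J$.

Let $B=[0,1]\times[\sigma_0,1]$. For $w=-\mu\ge2^J$, we claim that
$$\iint_{\{x>0\}\setminus B}\{1+(x+w)^2\}\phi_\sigma(x+w)\,dx\,dG_\sigma\lesssim w^{-1}\mathbb P(\sigma_1Z>w).$$
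For each $\sigma$, the integral over $x>1$ is $\lesssim w\phi_\sigma(w+1)\lesssim w^2e^{-w}\mathbb P(\sigma Z>w)$. The region $\sigma<\sigma_0$ contributes $\lesssim we^{-w^2/(2\sigma_0^2)}$, whereas $\mathbb P(\sigma_1Z>w)\gtrsim\mathbb P\{(1+\sigma_0)Z/2>w\}$. This proves the claim. Integrating against $n\,dG$, the means $\mu\le-2^J$ contribute $\lesssim2^{-J}s$ outside $B$.

#### 5.3.2. Splitting the prior into scales

For $j\ge J$, let $\rho_j$ be the part of $\rho$ coming from $2^j\le-\mu<2^{j+1}$. We omit indices for which it vanishes. What remains is the integral over $B$ of
$$\sum_j\min(1,\rho_j)+\sum_j\frac{4^j\rho_j(1+\tilde\rho)}{(1+\rho)^2}. \tag{5.5}$$
For $i\ge0$, let $\tau_i$ be the part of $\rho$ coming from $2^i\le1+|\mu|<2^{i+1}$. On $B$,
$$1+\tilde\rho\lesssim\sum_{i\ge0}2^{-5i}(1+\tau_i). \tag{5.6}$$

The logarithmic derivatives of $\phi_\sigma(x-\mu)$ in $x$ and $\sigma$ are $-(x-\mu)/\sigma^2$ and $(x-\mu)^2/\sigma^3-1/\sigma$. Bounds on them pass to mixtures. So on $[0,1]\times[\sigma_l,1]$,
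$$2^j\le-\partial_x\log\rho_j\le C2^j,\qquad\tfrac34\,4^j\le\partial_\sigma\log\rho_j\le C4^j. \tag{5.7}$$
The corresponding derivatives of $\log(1+\tau_i)$ are at most $C2^i$ and $C4^i$ in absolute value. Hence there are constants $j_0\ge1$ and $C_0\ge1$ such that, for $j\ge i+j_0$, the ratio $g_{ij}=\rho_j/(1+\tau_i)$ satisfies
$$\tfrac12\,2^j\le-\partial_x\log g_{ij}\le C_02^j,\qquad\tfrac12\,4^j\le\partial_\sigma\log g_{ij}\le C_04^j. \tag{5.8}$$

Insert (5.6) in (5.5). For each $j$, the terms with $i>j-j_0$ sum to $\lesssim\min(1,\rho_j)$. For the others, use $1+\rho\ge(1+\tau_i)(1+\sum_lg_{il})$, where $l\ge\max(J,i+j_0)$. This holds because the ranges of $\mu$ involved are disjoint. Define
$$M_j=\int\min\{1,\rho_j(0,\sigma)\}\,dG_\sigma,\qquad U_{ij}=4^j\iint_B\frac{g_{ij}}{(1+\sum_lg_{il})^2}\,dx\,dG_\sigma .$$
Since $\rho_j$ decreases in $x$, we obtain
$$T(0)\lesssim\nu_J+2^{-J}s+\sum_{j\ge J}M_j+\sum_{i\ge0}2^{-5i}\sum_{j\ge\max(J,i+j_0)}U_{ij}. \tag{5.9}$$
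By (5.8), $g_{ij}\le-2^{1-j}\partial_xg_{ij}$. Keep only $l=j$ in the denominator and integrate in $x$ to get
$$U_{ij}\le2^{j+1}\int\min\{1,g_{ij}(0,\sigma)\}\,dG_\sigma\le2^{j+1}M_j. \tag{5.10}$$
Consequently,
$$T(0)\lesssim\nu_J+2^{-J}s+\sum_{j\ge J}2^jM_j. \tag{5.11}$$

#### 5.3.3. Summing the scales

Let $A_j=\rho_j(0,1)$. By (5.7), $\rho_j(0,\sigma)\le A_je^{-4^j(1-\sigma)/2}$. If $4^j>4\log n$, then $M_j\le A_j\le ne^{-4^j/2}\le e^{-4^j/4}$. These indices contribute $O(1)$ to (5.11). Taking $J=1$ and using $M_j\le1$ for the others proves (a).

Under Assumption 2, (5.2) gives $A_j\lesssim2^{(1+2\alpha)j}s$. Therefore (5.1) gives
$$M_j\lesssim4^{-\alpha j}(j+L)^\alpha. \tag{5.12}$$
If $\alpha>1/2$, the sum in (5.11) is $\lesssim(1+s)\sum_{j\ge J}j^\alpha2^{(1-2\alpha)j}$. This proves (b) and (c) in that case.

If $\alpha<1/2$, take $J=1$. The sum over $4^j\le4\log n$ is
$$\lesssim(\log n)^{1/2-\alpha}(\log\log n+L)^\alpha\lesssim\psi_n+s. \tag{5.13}$$
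The last step follows by treating $s\le\log n$ and $s>\log n$ separately, and it is also valid for $\alpha=1/2$. This proves (b) for $\alpha<1/2$.

Now suppose $G_\sigma$ has a bounded density. Choose $\sigma^{(j)}$ with $G_\sigma([\sigma^{(j)},1])=4^{-j}$. Mills' ratio gives $\int\rho_j(0,\sigma)\,dG_\sigma\lesssim2^js$. As $\rho_j$ increases in $\sigma$, it follows that $\rho_j(0,\sigma^{(j)})\lesssim8^js$. By (5.7),
$$M_j\lesssim4^{-j}+\int_0^\infty\min(1,8^jse^{-4^ju/2})\,du\lesssim4^{-j}(j+L).$$
Together with (5.11), this completes the proof of (c).

#### 5.3.4. The critical case $\alpha=1/2$

Here (5.11) is too crude, and we use the full denominator of $U_{ij}$. Take $J=1$. By (5.12), $\sum_jM_j\lesssim L^{1/2}$. Fix $i$ and drop it from the notation. By (5.9) and (5.13), it suffices to show that
$$\sum_jU_j\lesssim(\log\log n+L)^{1/2}. \tag{5.14}$$

Put $\gamma_j=g_j(0,1)\le A_j$ and $w_j=2^jx+4^j(1-\sigma)$. The bounds on $A_j$ above give $\max_j\log_+\gamma_j\lesssim\log\log n+L$. By (5.8),
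$$\gamma_je^{-C_0w_j}\le g_j\le\gamma_je^{-w_j/2}.$$
Also $w_l\le2^{l-j}w_j$ for $l\le j$. The set $\{w_j\le t\}$ has measure at most $2^jtH(4^{-j}t)\lesssim t^{3/2}$ under $4^jdx\,dG_\sigma$, so
$$4^j\iint_B(1+w_j)^2e^{-w_j/8}\,dx\,dG_\sigma\lesssim1. \tag{5.15}$$

*Indices with $\gamma_j\le e$.* Let $V_j$ be the sum of $\gamma_l$ over such indices $l\le j$. At any point of $B$, at most $w_j$ indices $l\le j$ have $w_l>1$. Hence
$$1+\sum_lg_l\ge1+e^{-C_0}(V_j-ew_j)_+\gtrsim\frac{1+V_j}{1+w_j}.$$
By (5.15),
$$U_j\lesssim\frac{\gamma_j}{(1+V_j)^2}\le\frac1{1+V_j-\gamma_j}-\frac1{1+V_j}.$$
These terms telescope to $O(1)$.

*Indices with $b<\log\gamma_j\le2b$, where $b\in\{1,2,4,\dots\}$.* Let $j$ be the $p$th smallest index in this class, and put $t_p=2^{p/2}b/(2C_0)$. Choose a constant $p_0\ge2$ such that $t_p\ge8b$ for $p\ge p_0$. For $p<p_0$, (5.10) and (5.1) give $U_j\lesssim\sqrt b$.

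Let $p\ge p_0$. The first $\lfloor p/2\rfloor$ indices $l$ of the class satisfy $j-l\ge p/2$. Where $w_j\le t_p$, each of them has $g_l\ge e^{b/2}$, so
$$\frac{g_j}{(1+\sum_lg_l)^2}\le\frac{g_j^{1/4}}{(1+\sum_lg_l)^{5/4}}\lesssim\frac{e^{b/2-w_j/8}}{p^{5/4}e^{5b/8}}\le p^{-5/4}e^{-w_j/8}.$$
Where $w_j>t_p$, we have $g_j\le e^{-w_j/4}\le e^{-t_p/8}e^{-w_j/8}\lesssim p^{-5/4}e^{-w_j/8}$. Thus $U_j\lesssim p^{-5/4}$ by (5.15).

The class therefore contributes $\lesssim\sqrt b$. Summing over dyadic $b\lesssim\log\log n+L$ proves (5.14). ∎

### 5.4. Proof of Proposition 3

*The constant bound.* Let $G$ be uniform on $M$ points drawn independently from $N(0,\tau^2)$, and average over these points. Given that the $n$ units receive distinct points, their means are independent $N(0,\tau^2)$ variables. On that event, every rule has expected loss per selected unit at least $\sigma_l^2\tau^2/(\sigma_l^2+\tau^2)$.

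The oracle's expected loss on $S_k$ is at most its expected loss on all units. This in turn is at most the expected total loss of rounding each $X_i$ to the nearest atom of $G$. The rounding loss is bounded by $4\sum_i(X_i-\mu_i)^2$ and tends to zero in probability as $\tau\to\infty$. Letting $\tau\to\infty$ and then $M\to\infty$ gives $R^*_{n,k}\ge\sigma_l^2$.

*A two-prior inequality.* Let $G_1=(1-1/n)G_0+\Delta_a/n$, and write $\delta^{(0)},\delta^{(1)}$ for the two oracles. The laws of the data satisfy $\mathbb P_1\ge(1-1/n)^n\mathbb P_0\ge\mathbb P_0/4$. Since $I\in S_k$, every rule satisfies
$$kR_k(\boldsymbol\delta,G_0)+kR_k(\boldsymbol\delta,G_1)\ge\tfrac18\,\mathbb E_0\big(\delta^{(0)}_I-\delta_I^{(1)}\big)^2. \tag{5.16}$$

*The second bound.* Take $G_0=\Delta_0$ and $a=z$, so that $\delta^{(0)}=0$. Let
$$E=\{(x,\sigma):\ 1-\sigma\le z^{-2}\log z,\ \ \sigma z\le x\le\sigma z+1/z\}.$$
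On $E$ we have $\phi_\sigma(x)\asymp1/n$ and $|x-z|\le1$. The posterior probability of $z$ under $G_1$ is then bounded below, so $\delta^{(1)}\gtrsim z$. Moreover,
$$\mathbb P_0\{(X_1,\sigma_1)\in E\}\gtrsim H(z^{-2}\log z)/(nz).$$
On $E$ we also have $x\ge z-z^{-1}\log z$, so $\mathbb P_0(X_2>x)\lesssim z^{-1}e^{-z^2/2+\log z}=1/n$. For large $n$, a unit in $E$ therefore wins with probability bounded below. Hence the right side of (5.16) is $\gtrsim zH(z^{-2}\log z)$.

*The constant bound on $[0,4z]$.* Take $G_0=(1-1/n)\Delta_0+\Delta_{3z}/n$ and $a=3z+1$. With $\mathbb P_0$-probability bounded below, $X_I\in[3z,3z+1]$. On this event, the posterior under $G_1$ gives mass $O(n^{-8})$ to zero and comparable masses to $3z$ and $3z+1$. Thus $\delta_I^{(1)}\ge3z+c$, while $\delta_I^{(0)}\le3z$. Now apply (5.16). ∎

### 5.5. Proofs of Theorems 1 and 2

For $0<s<n$, let $x_s$ solve $N(x_s)=s$. For $s\ge n$, put $x_s=-\infty$, in which case $T(x_s)\le2\iint Q\le4n\le4s$. By (3.1) and Fubini's theorem,
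$$kR_k(\hat{\boldsymbol\delta},G)\lesssim\int_0^\infty k^{-1}e^{-cs/k}\,T(x_s)\,ds. \tag{5.17}$$
Theorem 1 and Theorem 2(i) now follow from Propositions 2 and 3.

For Theorem 2(ii), fix $s$ and $J$. As $n\to\infty$, $x_s\to\infty$ and
$$\nu_J=s\,\frac{G((x_s-2^J,\infty))}{\mathbb P(X_1>x_s)}\longrightarrow0.$$
Indeed, either the numerator is eventually zero, or we use the tail condition together with
$$\mathbb P(X_1>x)\ge\mathbb P(\sigma_1Z>2^J+1)\,G((x-2^J-1,\infty)).$$
Letting $J\to\infty$ in Proposition 2(c) shows that $T(x_s)\to0$. Since $T(x_s)\lesssim1+s$, dominated convergence applies in (5.17).

For Theorem 2(iii), Proposition 1, the Cauchy–Schwarz inequality and $\mathbb E\ell^4\le3$ give
$$R_n(\hat{\boldsymbol\delta},G)\lesssim\mathbb E\frac{1+\ell^2}{1+\lambda}\lesssim\Big(\mathbb E\frac1{1+\lambda}\Big)^{1/2}.$$
For $\sigma>\sigma_l$ we have $\kappa(\sigma)>0$. Splitting at $|x|=C_n+\sqrt n$,
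$$\mathbb E\Big(\frac1{1+\lambda}\,\Big|\,\sigma_1=\sigma\Big)\le\frac1n+\frac{2(C_n+\sqrt n)}{(n-1)\kappa(\sigma)}\longrightarrow0,$$
uniformly in $G$. The left side is at most one, so dominated convergence finishes the proof. ∎

### 5.6. Proof of Theorem 3

Define $t$ and $\varepsilon$ by $n\mathbb P(\sigma_1Z>t)=1$ and $n\varepsilon\,\mathbb P(\sigma_1Z>t/5)=1$. Set $a=4t/5$, $G_0=\Delta_0$ and $G_1=(1-\varepsilon)\Delta_0+\varepsilon\Delta_a$. By (5.2),
$$t\sim z,\qquad\varepsilon=n^{-24/25+o(1)},\qquad\phi(t)\asymp\varepsilon\phi(t/5)\asymp t^{1+2\alpha}/n.$$
Let $W=\{\sigma:1-\sigma\le2/\log n\}$, so that $G_\sigma(W)\asymp t^{-2\alpha}$. For $\sigma\in W$ and $0\le v\le2t$ we have $\phi_\sigma(v)\asymp\phi(v)$. Hence, for $\sigma\in W$ and all $x$,
$$\Lambda(x,\sigma):=\frac{\varepsilon\phi_\sigma(x-a)}{\phi_\sigma(x)}=\Lambda(t,\sigma)e^{a(x-t)/\sigma^2}\asymp e^{a(x-t)/\sigma^2}.$$

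Let $E=\{1-\sigma\le1/\log n,\ t<x<t+1/t\}$. On $E$ we have $\Lambda\asymp1$. The two marginal densities are therefore comparable there, and both give $E$ probability $\asymp1/n$. Under $G_1$, the posterior mean on $E$ is $\asymp t$ and the posterior variance is $\asymp t^2$. Since $\mathbb P_1(X_1>t)\le2/n$, the winner lies in $E$ with probability bounded below. This proves (ii).

For (i), a local rule at a unit in $E$ sees each other unit only through $O_j=(\sigma_j,X_j\mathbb 1\{\sigma_j\in W\})$. For $\theta=0,1$, define $\Pi_\theta(\cdot)=\mathbb P_\theta(O_j\in\cdot\,,X_j\le t)$. Each has total mass at least $1-2/n$. We bound $\int(\sqrt{d\Pi_0}-\sqrt{d\Pi_1})^2$ in two parts.

The part from $\sigma\notin W$ is at most $\mathbb P_0(X_1>t)+\mathbb P_1(X_1>t)\le3/n$. For the part from $\sigma\in W$, use $\phi_\sigma(t-v)\le\phi_\sigma(t)e^{tv/\sigma^2}$ to bound it by
$$\int_W\int_{-\infty}^t(\Lambda-\varepsilon)^2\phi_\sigma(x)\,dx\,dG_\sigma\lesssim\varepsilon^2+t^{-2\alpha}\phi(t)\int_0^\infty e^{-(2a-t)v}dv\lesssim\frac1n .$$
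Thus $\int\sqrt{d\Pi_0\,d\Pi_1}\ge1-C/n$. Le Cam's inequality, which follows from Cauchy–Schwarz for sub-probability measures as well, gives
$$\int\min\big(d\Pi_0^{\otimes(n-1)},d\Pi_1^{\otimes(n-1)}\big)\ge\tfrac12(1-C/n)^{2(n-1)}\gtrsim1.$$

If unit $i$ lies in $E$ and all other $X_j\le t$, then $I=i$. Restrict both regrets to these $n$ disjoint events. On each, the squared distances from any estimate to the two oracles sum to $\gtrsim t^2$. Therefore
$$R_1(\boldsymbol\delta,G_0)+R_1(\boldsymbol\delta,G_1)\gtrsim n\cdot n^{-1}\cdot t^2\asymp\log n .$$
Equal variances satisfy Assumption 2 with $\alpha=0$. The matching upper bound comes from the rule $\delta_i=X_i$, whose regret is at most $\mathbb E\max_i(X_i-\mu_i)^2\lesssim\log n$. ∎

### 5.7. Proof of Proposition 4

Under $\Delta_0$, $X_I/z\to1$ in probability, and the second largest observation lies in $[1,z]$ with probability tending to one. Given that it equals $x$, the largest is distributed as $X_1$ conditioned on $X_1>x$. The hazard rate of $X_1$ on $[1,z+1]$ is $O(z)$. So the gap between the two exceeds $n^{-\eta/2}$ with probability tending to one.

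In the NEST density estimate at $(X_I,\sigma_I)$, the winner's own weight is the largest. Keeping only its term in the denominator bounds the size of the correction by
$$Cn\sup_{u\ge n^{-\eta/2}}uh_x^{-2}e^{-u^2/(2h_x^2)}=o(1).$$
The oracle is zero, so the regret is at least $\{1-o(1)\}z^2$. The truncation in FJS, at a level of order $\log n$, does not affect this. ∎

## References

Andrews, I., T. Kitagawa, and A. McCloskey (2024). Inference on winners. *Quart. J. Econ. 139*, 305–358.

Chen, J. and Y. Wu (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Daras, G., A. G. Dimakis, and C. Daskalakis (2024). Consistent diffusion meets Tweedie: Training exact ambient diffusion models with noisy data. *Proc. ICML*.

Dawid, A. P. (1994). Selection paradoxes of Bayesian inference. In *Multivariate Analysis and Its Applications*, 211–220. IMS.

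Delaigle, A. and A. Meister (2008). Density estimation with heteroscedastic error. *Bernoulli 14*, 562–579.

Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc. 106*, 1602–1614.

Fu, L. J., G. M. James, and W. Sun. Nonparametric empirical Bayes Tweedie's estimator for normal means with heteroscedastic errors. Manuscript, University of Southern California.

Greenshtein, E., J. Park, and Y. Ritov (2008). Estimating the mean of high valued observations in high dimensions. *J. Statist. Theory Pract. 2*.

Hoff, P. and S. Tokdar (2025). Selective and marginal selective inference for exceptional groups. arXiv:2509.13538.

Hwang, J. T. (1993). Empirical Bayes estimation for the means of the selected populations. *Sankhyā A 55*.

Jiang, W. (2020). On general maximum likelihood empirical Bayes estimation of heteroscedastic IID normal means. *Electron. J. Statist. 14*, 2272–2297.

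Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist. 37*, 1647–1684.

Liu, J. (2026). Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249.

Moran, N., D. Schmidt, Y. Zhong, and P. Coady (2020). Noisier2Noise: Learning to denoise from unpaired noisy data. *Proc. CVPR*.

Polyanskiy, Y. and Y. Wu (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. 1*, 157–163.

Sackrowitz, H. and E. Samuel-Cahn (1986). Evaluating the chosen population: A Bayes and minimax approach. In *Adaptive Statistical Procedures and Related Topics*. IMS.

Simon, N. and R. Simon (2013). On estimating many means, selection bias, and the bootstrap. arXiv:1311.3709.

Soloff, J. A., A. Guntuboyina, and B. Sen (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. R. Statist. Soc. B 87*, 1–32.

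Weinstein, A., Z. Ma, L. D. Brown, and C.-H. Zhang (2018). Group-linear empirical Bayes estimates for a heteroscedastic normal mean. *J. Amer. Statist. Assoc. 113*, 698–710.

Wibisono, A., Y. Wu, and K. Y. Yang (2024). Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747.

Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statist. Sinica 7*, 181–193.
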